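# Critical Radii for Long-Run Feasibility of Robust Sample Average Approximations under Wasserstein Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust sample average approximation of Yan, Parise and Bitar protects a chance constraint against distributional drift by enforcing each sampled constraint on a ball around the sample. For a single decision, the radius must be at least of the order of the drift divided by the risk level, however many samples are available. We ask what radius is needed when the approximation is solved again in every period and the risk level limits the long-run fraction of violations. For convex programs, we determine this radius up to constant factors, for every nondecreasing subadditive Wasserstein variation budget $\rho$. With $d$-dimensional uncertainty and no discarded constraints, an arbitrarily small fixed radius drives the worst-case violation frequency to zero as the window grows if and only if $\liminf_k \rho(k)/k^{1/d}=0$. If the constraint is also convex in the uncertainty, the necessary and sufficient condition becomes $\rho(k)/k\to0$, in every dimension. The bounds do not depend on the size of the support.

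## I. Introduction

Suppose that a decision maker faces, in every period $t$, the chance constrained program

$$
\underset{x\in\mathcal X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \Pr\big(g(x,\boldsymbol\xi_t)\le0\big)\ge1-\epsilon. \tag{1}
$$

The decision ranges over $\mathcal X\subseteq\mathbb R^n$, and the random vector $\boldsymbol\xi_t$ takes values in a closed set $\Xi\subseteq\mathbb R^d$. Its distribution $\mathbb P_t$ is unknown, varies with $t$, and can be learned only from earlier observations.

For identically distributed data, the standard tools are the sample average approximation (SAA) [2] and the scenario approach [3], [4]. A mismatch between the sampling and target distributions can be absorbed by enforcing each sampled constraint on a ball [5], [6]. Yan, Parise and Bitar [1] brought this idea to environments in which distributions $k$ periods apart are within Wasserstein distance $\rho(k)$. In their robust SAA, a sample of age $k$ contributes to the guarantee only if its radius exceeds $\rho(k)/\epsilon$. Later work treats scenario programs [7] and distributionally robust optimization [8] under similar models.

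These guarantees concern one decision and use only the distances to one target distribution. The model of [1], however, constrains all pairs of distributions. This matters when decisions are repeated. To cause violations persistently, the environment must keep moving probability to places that recent samples do not cover, and the budget limits how many such places it can reach. We therefore ask how large the radius must be for the *long-run fraction* of violations to be at most $\epsilon$.

Time-averaged constraints are familiar in predictive control with correctly distributed scenarios [9]. Adaptive conformal inference [10] controls an error frequency under arbitrary drift, but gives no prior bound on the size of its uncertainty sets. When $\Xi$ is bounded, a packing argument as in [11] gives a bound that grows with its diameter. The closest techniques come from smoothed online learning [12], [13], where all distributions have bounded densities with respect to an unknown measure. Our Lemma 2 plays the role of the decoupling inequality in [12], and our lower bound shares with those works the idea of repeatedly placing a small mass on unexplored points. Their assumption is not implied by a Wasserstein budget, which permits mutually singular distributions that drift to infinity.

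*Summary of Contributions:* Consider a convex robust SAA with radius $r$ that uses the last $N$ samples and may discard a fraction $\alpha$ of them. Let $\kappa:=n+\lfloor\alpha N\rfloor$. Our first result, Theorem 4, identifies the radius needed for a long-run violation frequency of $\epsilon$ as

$$
r^\star:=\inf_{1\le m\le\bar m}\ \frac{\rho(m\kappa/\epsilon)}{\epsilon\,m^{1/d}},\qquad \bar m:=\max\Big\{1,\frac{N\epsilon^2}{\kappa}\Big\}. \tag{2}
$$

The upper and lower bounds match up to universal constants for the $L^\infty$-norm, and up to a further factor $d$ for any norm. The choice $m=1$ is what a single-period analysis gives. For $\alpha=0$, the infimum improves on it by an unbounded factor as $N\to\infty$ exactly when $\liminf_k\rho(k)/k^{1/d}=0$. Any fixed radius then suffices, and the budget need not be known to choose it.

Our second result, Theorem 6, shows that the dimension disappears from this threshold when the constraint is convex in the uncertainty. Any fixed radius then overcomes any sublinear budget, while no fixed radius overcomes a linear one. To our knowledge, these are the first guarantees in the model of [1] that remain informative for radii smaller than the one-step drift.

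*Organization:* Section II formulates the problem and reduces it to a question about one random trajectory. Section III determines the critical radius. Section IV treats constraints that are convex in the uncertainty, and Section V concludes.

*Notation:* We write $[n]:=\{1,\dots,n\}$ and $(y)_+:=\max\{0,y\}$. The $l$-th coordinate of $x$ is $x^{(l)}$, the unit mass at $u$ is $\delta_u$, and $\mathbb 1\{\cdot\}$ is an indicator. Random vectors appear in boldface. As is customary in scenario optimization, all events involving solutions and robust constraints are assumed measurable.

## II. Robust Sample Average Approximation over a Sliding Window

### A. Data-Generation Model

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. The 1-Wasserstein distance $d_{\rm W}(\mathbb P,\mathbb P')$ is the minimum of $\mathbb E\|\boldsymbol\xi-\boldsymbol\xi'\|$ over all couplings of $\mathbb P$ and $\mathbb P'$.

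**Assumption 1.** The vectors $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ are independent, and

$$
d_{\rm W}(\mathbb P_t,\mathbb P_{t+k})\le\rho(k)\qquad\text{for all }t\ge1,\ k\ge0, \tag{3}
$$

where $\rho:\mathbb R_+\to\mathbb R_+$ is nondecreasing and subadditive, with $\rho(0)=0$.

This is the model of [1] with a mild regularity condition on $\rho$. It includes $\rho(k)=\Delta k^H$ for $k>0$, where $0\le H\le1$. It implies $\rho(ak)\le\lceil a\rceil\rho(k)$ for all $a>0$.

### B. Long-Run Violation Frequency

Fix $r>0$, $\alpha\in[0,1)$ and a window length $N$. A sample $\xi$ defines the uncertainty set $U_r(\xi):=\{u\in\Xi\mid\|u-\xi\|\le r\}$ and the robust constraint set

$$
C(\xi):=\{x\in\mathcal X\mid g(x,u)\le0\ \ \forall u\in U_r(\xi)\}.
$$

In each period $t>N$, the decision $\mathbf x_t$ solves

$$
\underset{x\in\mathcal X}{\text{minimize}}\ f(x)\quad\text{subject to}\quad\sum_{s=t-N}^{t-1}\mathbb 1\{x\notin C(\boldsymbol\xi_s)\}\le\alpha N. \tag{4}
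$$

**Assumption 2.** The set $\mathcal X$ is closed and convex. The functions $f$ and $g(\cdot,u)$ are real-valued and convex on $\mathbb R^n$, and the sublevel sets of $f$ in $\mathcal X$ are bounded. Any finitely many sets $C(\xi)$ have a common point.

To break ties, write $y\prec x$ if $(f(y),y^{(1)},\dots,y^{(n)})$ lexicographically precedes $(f(x),x^{(1)},\dots,x^{(n)})$. Every nonempty closed subset of $\mathcal X$ has a least point in this order, and each set $\{y\in\mathcal X\mid y\prec x\}$ is convex. We take $\mathbf x_t$ to be the least feasible point of (4).

**Definition 1.** The *long-run violation frequency* is

$$
\bar v:=\limsup_{T\to\infty}\frac1T\sum_{t=N+1}^{N+T}\Pr\big(g(\mathbf x_t,\boldsymbol\xi_t)>0\big).
$$

The violation indicators are independent along each residue class modulo $N+1$. By the strong law of large numbers, $\bar v$ is almost surely also the upper limit of the realized fraction of violations.

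We first bound the risk of $\mathbf x_t$ under the distributions that generated its own window. For fixed $x$, let $v_s^r(x):=\Pr(x\notin C(\boldsymbol\xi_s))$. The proof combines classical symmetrization with the sampling argument of Clarkson and Shor [14].

**Lemma 1.** *Under Assumptions 1 and 2, every $t>N$ satisfies*

$$
\mathbb E\Big[\sum_{s=t-N}^{t-1}v_s^r(\mathbf x_t)\Big]\le\frac{9\kappa}{2}.
$$

*Proof.* Draw an independent copy $(\boldsymbol\xi'_s)$ of the window. Let $a(x)$ count the sets $C(\boldsymbol\xi_s)$ that exclude $x$, and let $a'(x)$ count the sets $C(\boldsymbol\xi'_s)$ that exclude $x$. The expectation to be bounded equals $\mathbb E[a'(\mathbf x_t)]$.

Each subfamily of these $2N$ sets has a least common point in $\mathcal X$. Let $\mathcal F$ be the finite set of points so obtained. It contains $\mathbf x_t$, which is the least common point of those sets $C(\boldsymbol\xi_s)$ that contain it.

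Every $x\in\mathcal F$ is the least common point of at most $n$ of the sets. To see this, add the convex set $\{y\in\mathcal X\mid y\prec x\}$ to a subfamily defining $x$. The intersection becomes empty, so by Helly's theorem at most $n+1$ members already have empty intersection. The added set must be among them, since the others contain $x$.

Now retain each of the $2N$ sets independently with probability $1/6$. The least common point of the retained sets is $x$ whenever its at most $n$ defining sets are retained and all sets excluding it are dropped. These events are disjoint for distinct $x$, so

$$
\sum_{x\in\mathcal F}(5/6)^{a(x)+a'(x)}\le6^n. \tag{5}
$$

Next, exchange $\boldsymbol\xi_s$ and $\boldsymbol\xi'_s$ with probability $1/2$, independently for each $s$. This preserves the joint distribution, the set $\mathcal F$, and the function $a+a'$. For fixed $x$, the average of $(3/2)^{a'(x)}6^{-a(x)}$ over the exchanges is a product over $s$. Its factors are $1$, $5/6$ or $1/4\le(5/6)^2$, according to whether zero, one or both sets of the pair exclude $x$. Hence (5) gives

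$$
\mathbb E\Big[\sum_{x\in\mathcal F}(3/2)^{a'(x)}6^{-a(x)}\Big]\le6^n.
$$

Since $a(\mathbf x_t)\le\lfloor\alpha N\rfloor$, we obtain $\mathbb E[(3/2)^{a'(\mathbf x_t)}]\le6^\kappa$. Jensen's inequality and $\ln6/\ln(3/2)<9/2$ complete the proof. ∎

Lemma 3 of [1] states that $\Pr(g(x,\boldsymbol\xi_t)>0)\le v_s^r(x)+\rho(t-s)/r$ for every fixed $x\in\mathcal X$ and $s<t$. Averaging over the $k$ most recent samples and applying Lemma 1 yields the single-period bound

$$
\Pr\big(g(\mathbf x_t,\boldsymbol\xi_t)>0\big)\le\frac{\rho(k)}r+\frac{9\kappa}{2k},\qquad k\in[N]. \tag{6}
$$

**Remark 1 (Single-Period Guarantees).** No amount of data removes the drift term from a single-period bound. Take $\Xi=\mathbb R$, $\mathcal X=\mathbb R_+$, $f(x)=x$ and $g(x,u)=u-x$. Let the distribution be $\delta_0$ before period $t$ and $(1-w)\delta_0+w\delta_{2r}$ from then on, where $w=\min\{1,\rho(1)/(2r)\}$. Then $\mathbf x_t=r$, which is violated with probability $w$. A guarantee of level $\epsilon<1$ in every period thus requires $r\ge\rho(1)/(2\epsilon)$, for every $N$.

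### C. Reduction to One Trajectory

The following notion is in the spirit of the eluder dimension [15].

**Definition 2.** A sequence $u_1,\dots,u_m\in\Xi$ is *escaping* if, for each $j\in[m]$, some $x\in\mathcal X$ satisfies $g(x,u_j)>0$ and belongs to $C(u_i)$ for all $i<j$.

Call a set of $N$ consecutive periods, all later than $N$, an *epoch*. A bound on the average violation probability that holds in every epoch is also a bound on $\bar v$.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal T$ be an epoch. Let $(\boldsymbol\eta_t)_{t\in\mathcal T}$ have any joint distribution with marginals $\mathbb P_t$. Let a set $\mathcal G\subseteq\mathcal T$ and a number $M\ge0$ be functions of $\boldsymbol\eta$ such that every escaping subsequence of $(\boldsymbol\eta_t)_{t\in\mathcal G}$ has length at most $M$. Then*

$$
\frac1N\sum_{t\in\mathcal T}\Pr\big(g(\mathbf x_t,\boldsymbol\xi_t)>0\big)\le\max_{t\in\mathcal T}\Pr(t\notin\mathcal G)+\sqrt{\frac{10\kappa\,\mathbb E[M]}N}. \tag{7}
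$$

*Proof.* Take $\boldsymbol\eta$ independent of the data. Then $(\mathbf x_t,\boldsymbol\eta_t)$ and $(\mathbf x_t,\boldsymbol\xi_t)$ have the same distribution. It therefore suffices to show that $\mathcal Z:=\{t\in\mathcal G\mid g(\mathbf x_t,\boldsymbol\eta_t)>0\}$ satisfies $\mathbb E|\mathcal Z|\le\sqrt{10\kappa N\,\mathbb E[M]}$.

Form a graph on $\mathcal Z$ by joining $s<t$ whenever $\mathbf x_t\notin C(\boldsymbol\eta_s)$, and let $e$ be its number of edges. Every earlier period of the epoch lies in the window of $t$. Lemma 1 thus gives

$$
\mathbb E[e]\le\sum_{t\in\mathcal T}\mathbb E\Big[\sum_{s\in\mathcal T,\,s<t}v_s^r(\mathbf x_t)\Big]\le\frac{9\kappa N}2.
$$

Each independent set of the graph indexes an escaping subsequence, with the decisions $\mathbf x_t$ as witnesses. By Turán's theorem [16], a graph with $z\ge1$ vertices and $e$ edges has an independent set of size at least $z^2/(z+2e)$. It follows that $|\mathcal Z|^2\le M(N+2e)$. By the Cauchy–Schwarz inequality,

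$$
\mathbb E|\mathcal Z|\le\sqrt{\mathbb E[M]\,N(1+9\kappa)}\le\sqrt{10\kappa N\,\mathbb E[M]}.\qquad∎
$$

Although the data are independent, we are free to choose a trajectory $\boldsymbol\eta$ that moves slowly. We use the following consequence of the gluing lemma [17, Ch. 1]: for any forest on $\mathcal T$, some joint distribution with marginals $\mathbb P_t$ couples the endpoints of every edge optimally.

## III. General Dependence on the Uncertainty

### A. Upper Bound

**Theorem 3.** *Under Assumptions 1 and 2, for every $k\in[N]$ and $R>0$,*

$$
\bar v\le\frac{\rho(k)}R+\sqrt{10\kappa\Big(1+\frac{4R}r\Big)^d\Big(\frac1N+\frac{\rho(k)}{kR}\Big)}. \tag{8}
$$

*Proof.* Divide an epoch into consecutive blocks of length $k$, the last possibly shorter. Call the first period of each block its *anchor*. Couple consecutive anchors optimally, and couple every other period optimally with its anchor. Let $\mathcal G$ consist of the periods whose point $\boldsymbol\eta_t$ is within distance $R$ of the point at their anchor. By (3) and Markov's inequality, $\Pr(t\notin\mathcal G)\le\rho(k)/R$.

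Let $\Lambda$ be the length of the polygonal path through the anchor points. The path has at most $N/k$ steps, so $\mathbb E[\Lambda]\le N\rho(k)/k$. Select the first anchor point, and then each anchor point that is farther than $R$ from the one last selected. At most $1+\Lambda/R$ points are selected, and the balls of radius $2R$ around them cover $\{\boldsymbol\eta_t\mid t\in\mathcal G\}$.

The points of an escaping sequence are pairwise more than $r$ apart, because $u_j\in U_r(u_i)$ and $x\in C(u_i)$ imply $g(x,u_j)\le0$. Comparing volumes, a ball of radius $2R$ contains at most $(1+4R/r)^d$ such points. Lemma 2 with $M=(1+\Lambda/R)(1+4R/r)^d$ gives (8). ∎

In (6) the drift is divided by the radius $r$. In (8) it is divided by $R$, which occurs only in the analysis and can be much larger than $r$.

### B. The Critical Radius

The next theorem shows that (6) and (8) together give the correct radius.

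**Theorem 4.** *Let $\rho$ be as in Assumption 1, let $\epsilon\in(0,1/64)$ and $N\ge10\kappa/\epsilon$, and define $r^\star$ by (2), with $m$ real.*

*(i) If $r>2400\,r^\star$, then $\bar v\le\epsilon$ whenever Assumptions 1 and 2 hold.*

*(ii) If $\|\cdot\|$ is the $L^\infty$-norm and $r\le2^{-25}r^\star$, then some instance satisfying Assumptions 1 and 2 has $\bar v>\epsilon$. In this instance $\Xi=\mathbb R^d$, $\mathcal X=[0,1]^n$, $f$ is linear and $g$ is Lipschitz continuous. For an arbitrary norm, the same holds if $r\le2^{-25}r^\star/d$.*

*Proof of (i).* Choose $m\in[1,\bar m]$ with $\rho(m\kappa/\epsilon)\le\epsilon rm^{1/d}/2400$.

Suppose first that $m^{1/d}\le120$, so that $\rho(\kappa/\epsilon)\le\epsilon r/20$. Take $k=\lceil9\kappa/\epsilon\rceil\le10\kappa/\epsilon\le N$. Then $\rho(k)\le10\rho(\kappa/\epsilon)\le\epsilon r/2$, and both terms in (6) are at most $\epsilon/2$.

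Suppose next that $m^{1/d}>120$. Then $m>1$, so $m\le N\epsilon^2/\kappa$. Take $k=\lfloor m\kappa/\epsilon\rfloor\in[N]$ and $R=rm^{1/d}/1200$. Since $k\ge m\kappa/(2\epsilon)$,

$$
\frac{\rho(k)}R\le\frac\epsilon2,\qquad \frac1N+\frac{\rho(k)}{kR}\le\frac{2\epsilon^2}{m\kappa},\qquad \Big(1+\frac{4R}r\Big)^d\le m\Big(\frac1{120}+\frac1{300}\Big)^d\le\frac m{80}.
$$

Both terms in (8) are therefore at most $\epsilon/2$. ∎

*Proof of (ii).* We split the probability into groups of mass proportional to $\epsilon$. The groups take turns traveling out and back along a Hilbert curve, and each newly reached point imposes a stricter constraint than all earlier ones.

*Step 1: The program.* Let $B\ge2$ be a power of two with $1/(64\epsilon)\le B<1/(32\epsilon)$. Define the integers

$$
\tau:=\frac{\kappa B}2,\qquad J:=\Big\lceil\frac{2N}{\kappa B^2}\Big\rceil,\qquad T_0:=2BJ\tau\ge2N.
$$

There are distinct points $z_0,\dots,z_J\in\mathbb Z^d$ with

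$$
\|z_i-z_j\|_\infty\le4|i-j|^{1/d}. \tag{9}
$$

Indeed, the discrete Hilbert curve [18] enumerates a dyadic grid so that consecutive points are adjacent and each aligned run of $2^{qd}$ indices fills a cube with $2^q$ points per side. For $i\ne j$, take the least $q\ge0$ with $2^{qd}\ge|i-j|$. The two indices lie in the same run or in consecutive runs, so $\|z_i-z_j\|_\infty<2^{q+1}\le4|i-j|^{1/d}$.

For $b\in[B]$, $l\in[n]$ and $0\le j\le J$, define the *site* $p_{b,l,j}:=o_{b,l}+2rz_j$. The offsets $o_{b,l}$ are chosen so that all sites are at least $2r$ apart. Assign the *heights* $h_{b,0}:=0$ and $h_{b,j}:=(2n)^{(b-1-B)J+j}\le1$ for $j\ge1$. Set

$$
f(x):=\sum_{l=1}^nx^{(l)},\qquad g(x,u):=\max_{l\in[n]}\Big\{\sum_{b,j}h_{b,j}\Big(1-\frac{\|u-p_{b,l,j}\|}r\Big)_+-x^{(l)}\Big\}.
$$

On the closed ball of radius $r$ around a site, the terms belonging to all other sites vanish. For $x\in[0,1]^n$, the nominal and the robust constraint at $p_{b,l,j}$ thus both reduce to $x^{(l)}\ge h_{b,j}$. The all-ones vector belongs to every set $C(\xi)$, so Assumption 2 holds.

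*Step 2: The distributions.* For $0\le t\le T_0$, let

$$
y_b(t):=\big(J-|t/\tau-(2b-1)J|\big)_+,
$$

and extend $y_b$ with period $T_0$. These functions take values in $[0,J]$ and are $(1/\tau)$-Lipschitz. At any time, at most one of them is nonzero. Let $\mathbb P_t$ be the distribution of $p_{b,l,\lfloor y_b(t)+w\rfloor}$ when $b$, $l$ and $w$ are independent and uniform on $[B]$, $[n]$ and $[0,1)$.

To verify (3) for $k\ge1$, couple $\mathbb P_t$ and $\mathbb P_{t+k}$ through the same $(b,l,w)$. At most two values of $b$ give a nonzero displacement. For each of them, the absolute difference $D$ between the two site indices is an integer with mean

$$
|y_b(t+k)-y_b(t)|\le\min\{k/\tau,J\}.
$$

Let $\omega(y):=\min\{y,y^{1/d}\}$. Integrality and Jensen's inequality give $\mathbb E[D^{1/d}]\le\omega(\mathbb E[D])$. By (9),

$$
d_{\rm W}(\mathbb P_t,\mathbb P_{t+k})\le\frac{16r}B\,\omega\big(\min\{k/\tau,J\}\big).
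$$

Put $m:=\min\{k\epsilon/\kappa,\bar m\}$. We have $16/B\le2^{10}\epsilon$, $k/\tau\le2^7k\epsilon/\kappa$ and $J\le2^{14}\bar m$. Since $\omega(ay)\le a\,\omega(y)$ for $a\ge1$, it follows that

$$
d_{\rm W}(\mathbb P_t,\mathbb P_{t+k})\le2^{24}\epsilon r\,\omega(m)\le\tfrac12\epsilon r^\star\omega(m). \tag{10}
$$

If $m\ge1$, then (2) gives $\epsilon r^\star\omega(m)\le\rho(m\kappa/\epsilon)\le\rho(k)$. If $m<1$, then $\omega(m)=m$ and

$$
\epsilon r^\star\le\rho(\kappa/\epsilon)=\rho(k/m)\le2\rho(k)/m.
$$

In both cases (10) implies (3).

*Step 3: The violations.* Fix $b>B/2$, $j\in[J]$ and $i\in[\tau]$, and consider a period

$$
t\equiv\big(2(b-1)J+j-1\big)\tau+i\pmod{T_0}.
$$

Then $y_b(t)=j-1+i/\tau$. This period is in the second half of a cycle of length $T_0\ge2N$, so its whole window lies in the same cycle. Writing $h:=h_{b,j}$, every sample in the window therefore has height either exactly $h$ or at most $h/(2n)$.

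Let $Y$ count the samples of height $h$ in the window. They can occur only in the preceding $i-1$ periods, and

$$
\mathbb E[Y]\le\sum_{i'=1}^{i-1}\frac{i'}{\tau B}\le\frac\tau{2B}=\frac\kappa4.
$$

With probability at least $1/2$, we thus have $Y\le\kappa/2$, and hence $Y':=(Y-\lfloor\alpha N\rfloor)_+\le n/2$.

On this event, discard $Y-Y'$ samples of height $h$. Set the coordinates constrained by the other $Y'$ such samples to $h$, and set all remaining coordinates to $h/(2n)$. The resulting point is feasible for (4) and costs at most $(Y'+\frac12)h$. Consequently, at most $Y'\le n/2$ coordinates of $\mathbf x_t$ reach $h$.

Each of the $n$ sites $p_{b,l,j}$ has mass $i/(\tau Bn)$ under $\mathbb P_t$. It follows that

$$
\Pr\big(g(\mathbf x_t,\boldsymbol\xi_t)>0\big)\ge\frac i{4\tau B}.
$$

Summing over $i$, $j$ and the $B/2$ admissible values of $b$ gives at least $J\tau/16$ expected violations per cycle. Hence

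$$
\bar v\ge\frac{J\tau}{16T_0}=\frac1{32B}>\epsilon.
$$

For an arbitrary norm, Auerbach's lemma provides coordinates in which $\|u\|_\infty\le\|u\|\le d\|u\|_\infty$. The same construction applies in these coordinates, with the displacement bounds of Step 2 multiplied by $d$. ∎

The constants have not been optimized. For a numerical choice of radius, one should use (6) and (8) directly.

**Remark 2 (Other Decision Rules).** Step 3 uses only that $\mathbf x_t\in\mathcal X$ is chosen from past data and costs no more than the optimal value of (4). The lower bound therefore applies to every such rule. In particular, it cannot be avoided by age-dependent radii $r_i\le r$, as permitted in [1].

**Remark 3 (Window Length and Discarding).** For $\rho(k)=\Delta k^H$,

$$
r^\star=\frac\Delta\epsilon\Big(\frac\kappa\epsilon\Big)^H\,\bar m^{-(1/d-H)_+}.
$$

Let $\alpha=0$ and $H<1/d$. Then $r^\star$ is constant while $N$ grows from order $n/\epsilon$ to $n/\epsilon^2$, and afterwards it decays like $N^{-(1/d-H)}$. Old samples thus remain useful even when their distributions may be much farther than $r$ from the current one. Discarding limits this benefit. Since $\kappa>\alpha N$, we have $\bar m=1$ as soon as $\alpha\ge\epsilon^2$.

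**Remark 4 (Finite $\mathcal X$).** The upper bounds use convexity in $x$ only through Lemma 1. If $\mathcal X$ is finite, as in [1, Theorem 4], that proof works with $\mathcal F=\mathcal X$ and with $|\mathcal X|$ on the right of (5). The upper bounds then hold for any feasible point of (4) selected from past data, with $\kappa=\max\{1,\log_6|\mathcal X|\}+\lfloor\alpha N\rfloor$.

**Corollary 1.** *Let $\alpha=0$, and fix $n$, $d$, the norm, $\rho$ and any $r>0$. Let $\bar v_N^{\max}$ be the supremum of $\bar v$ over all instances satisfying Assumptions 1 and 2. Then*

$$
\lim_{N\to\infty}\bar v_N^{\max}=0\quad\Longleftrightarrow\quad\liminf_{k\to\infty}\frac{\rho(k)}{k^{1/d}}=0.
$$

*Proof.* If the lower limit is zero, then $r^\star\to0$ as $N\to\infty$ for every $\epsilon$, and Theorem 4(i) applies. Otherwise, $\rho(k)\ge ck^{1/d}$ for some $c>0$ and all large $k$. For small $\epsilon$, this gives $r^\star\ge c(n/\epsilon)^{1/d}/\epsilon$ for every $N$. Fix $\epsilon$ so small that this exceeds $2^{25}dr$. Theorem 4(ii) then gives $\bar v_N^{\max}>\epsilon$ for all large $N$. ∎

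## IV. Convex Dependence on the Uncertainty

By Corollary 1, even the diffusive budget $\rho(k)=\sqrt k$ can sustain violations when $d\ge2$. The instance responsible uses a constraint with many separate peaks in $u$. We now exclude such constraints.

**Assumption 3.** We have $\Xi=\mathbb R^d$, and $\{u\mid g(x,u)\le0\}$ is convex for every $x\in\mathcal X$.

This covers joint linear chance constraints whose coefficients are affine in $u$. The condition $\Xi=\mathbb R^d$ means that the uncertainty sets are full balls, as in [1, Remark 2]. It places no restriction on the distributions.

### A. Escaping from a Convex Hull

Under Assumption 3, an escaping sequence must repeatedly leave a neighborhood of its own convex hull. A planar random walk that avoids its past convex hull is known to have positive speed [19]. We need a deterministic counterpart in every dimension. The proof separates wide and thin directions at successive scales, a device also used in convex body chasing [20].

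**Lemma 5.** *Let each of $u_1,\dots,u_m\in\mathbb R^d$ be at Euclidean distance greater than $r$ from the convex hull of its predecessors. Let $R_0=r$ and $R_j\ge2R_{j-1}$ for $j\in[d]$. For each $j\in[d]$, suppose that $[m]$ is partitioned into at most $G_j$ intervals, each indexing a set of Euclidean diameter at most $R_j$. If each partition refines the next, then*

$$
m\le\sum_{j=1}^d9\,G_j\,\frac{R_j}r\Big(\frac{128\,d\,R_{j-1}^2}{r^2}\Big)^j. \tag{11}
$$

The important feature of (11) is that its $j$-th term is only linear in $R_j$.

*Proof.* Rescale so that $r=1$. By separation, there are Euclidean unit vectors $\nu_t$ with

$$
\langle\nu_t,u_t-u_i\rangle>1\qquad\text{for all }i<t. \tag{12}
$$

Let the intervals of level zero be singletons, and put $\sigma_j:=1/(8R_j)$. Call an interval of level $j$ *flat* if all its vectors $\nu_t$ are within distance $\sigma_j$ of one $j$-dimensional linear subspace. No interval of level zero is flat, and every interval of level $d$ is flat. The *type* of $t$ is the least $j$ for which the level-$j$ interval containing $t$ is flat.

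Fix a flat interval $I$ of level $j$, a corresponding subspace $V$, and the orthogonal projection $\Pi$ onto $V$. It suffices to show that $I$ contains at most $9R_j(128dR_{j-1}^2)^j$ indices of type $j$. We assign a set of directions to each such index and compare volumes.

Let $t\in I$ have type $j$, and let $I'\subseteq I$ be its interval of level $j-1$. Since $I'$ is not flat, every proper subspace $V'$ of $V$ admits some $s\in I'$ with $\operatorname{dist}(\nu_s,V')>\sigma_{j-1}$. For this $s$,

$$
\operatorname{dist}(\Pi\nu_s,V')>\sigma_{j-1}-\sigma_j\ge\sigma_{j-1}/2.
$$

We can therefore choose $s_1,\dots,s_j\in I'$ successively, so that each $\Pi\nu_{s_l}$ is at distance at least $\sigma_{j-1}/2$ from the span of the earlier ones. Define

$$
Q_t:=\Big\{\nu_t+\sum_{l=1}^j\lambda_l\nu_{s_l}\ \Big|\ 0\le\lambda_l\le\frac1{2dR_{j-1}}\Big\}.
$$

Its projection is a parallelepiped whose $j$-dimensional volume satisfies

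$$
\operatorname{vol}_j(\Pi Q_t)\ge\Big(\frac{\sigma_{j-1}}{4dR_{j-1}}\Big)^j=\big(32dR_{j-1}^2\big)^{-j}. \tag{13}
$$

For all $s\in I'$ and $i<t$, we claim that $\langle\nu_s,u_t-u_i\rangle\ge-R_{j-1}$. If $i<s$, this follows by writing $u_t-u_i=(u_t-u_s)+(u_s-u_i)$ and using (12) for the second term. If $s\le i<t$, then $i\in I'$, and it follows from the diameter bound. Together with (12), the claim gives

$$
\langle\nu,u_t-u_i\rangle\ge\tfrac12\qquad\text{for all }\nu\in Q_t,\ i<t.
$$

Every $\nu\in Q_t$ satisfies $\|\nu\|_2\le2$ and $\|\nu-\Pi\nu\|_2\le2\sigma_j$. Hence

$$
\langle w,u_t-u_i\rangle\ge\tfrac12-2\sigma_jR_j=\tfrac14\qquad\text{for all }w\in\Pi Q_t\text{ and }i\in I\text{ with }i<t.
$$

Now fix $w\in V$. Over the type-$j$ indices $t\in I$ with $w\in\Pi Q_t$, the values $\langle w,u_t\rangle$ increase by at least $1/4$ at each step and span a range of at most $2R_j$. Thus $w$ belongs to at most $1+8R_j\le9R_j$ of the sets $\Pi Q_t$. All these sets lie in the ball of radius $2$ in $V$, whose volume is at most $4^j$. Comparison with (13) gives the required count. ∎

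### B. Sublinear Budgets

**Theorem 6.** *Let $\alpha=0$, and fix $n$, $d$, the norm, a budget $\rho$ as in Assumption 1, and any $r>0$.*

*(i) If $\rho(k)/k\to0$, then for every $\epsilon\in(0,1)$ there is an $N_0$ such that $\bar v\le\epsilon$ for all $N\ge N_0$ and all instances satisfying Assumptions 1–3.*

*(ii) Otherwise, there are $w>0$ and an instance satisfying Assumptions 1–3, with $g$ affine, such that $\bar v\ge w$ for every $N$.*

*Proof.* (i) Multiplying the norm, $r$ and $\rho$ by a common constant, we may assume that $\|u\|\le\|u\|_2\le c\|u\|$ for some $c$. Each set $U_r(u)$ then contains the Euclidean ball of radius $r$ around $u$. If $x\in C(u_i)$ for all $i<j$, Assumption 3 implies that $g(x,\cdot)\le0$ on the convex hull of these balls. Each point of an escaping sequence is therefore at Euclidean distance greater than $r$ from the convex hull of its predecessors.

Starting from $k_0=1$ and $R_0=r$, choose successively for $j\in[d]$ a positive integer multiple $k_j$ of $k_{j-1}$, and set

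$$
R_j:=2R_{j-1}+\frac{4cd\,\rho(k_j)}\epsilon.
$$

Once $R_{j-1}$ is fixed, $R_j/k_j\to0$ as $k_j\to\infty$. We can therefore take $k_j$ so large that

$$
9\,\frac{R_j}r\Big(\frac{128dR_{j-1}^2}{r^2}\Big)^j\le\frac{\epsilon^2k_j}{80dn}. \tag{14}
$$

Let $N\ge N_0:=k_d$, and fix an epoch. For $0\le j\le d$, divide the epoch from its start into blocks of length $k_j$, the last possibly shorter. These partitions are nested, and the $j$-th has at most $2N/k_j$ blocks. Let $a_j(t)$ be the first period of the level-$j$ block containing $t$, so that $a_0(t)=t$.

Join each period $s\ne a_d(s)$ to the earlier period $a_j(s)$, where $j$ is least with $a_j(s)\ne s$. This defines a forest in which $a_{j-1}(t)$ and $a_j(t)$ are always equal or adjacent. Couple optimally along its edges, and let

$$
\mathcal G:=\Big\{t\ \Big|\ \|\boldsymbol\eta_{a_{j-1}(t)}-\boldsymbol\eta_{a_j(t)}\|_2\le\frac{2cd\,\rho(k_j)}\epsilon\ \ \forall j\in[d]\Big\}.
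$$

Markov's inequality and a union bound give $\Pr(t\notin\mathcal G)\le\epsilon/2$.

For $t\in\mathcal G$, the triangle inequality gives $\|\boldsymbol\eta_t-\boldsymbol\eta_{a_j(t)}\|_2\le R_j/2$. The points indexed by $\mathcal G$ in any level-$j$ block thus have diameter at most $R_j$. By Lemma 5 and (14), every escaping subsequence indexed by $\mathcal G$ has length at most

$$
M:=\sum_{j=1}^d\frac{2N}{k_j}\cdot\frac{\epsilon^2k_j}{80dn}=\frac{N\epsilon^2}{40n}.
$$

Since $\kappa=n$, Lemma 2 yields $\bar v\le\epsilon/2+\epsilon/2$.

(ii) By Fekete's subadditivity lemma, $\rho(k)/k$ converges to its infimum $\Delta$ over the positive integers, and here $\Delta>0$. Choose a unit vector $z$ and a linear functional $\ell$ of dual norm one with $\ell(z)=1$. Take $\mathcal X=\mathbb R_+^n$, $f(x)=\sum_lx^{(l)}$, $g(x,u)=\ell(u)-x^{(1)}$, and

$$
\mathbb P_t=(1-w)\delta_0+w\delta_{2rtz},\qquad w:=\min\{1,\Delta/(2r)\}.
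$$

Then $d_{\rm W}(\mathbb P_t,\mathbb P_{t+k})\le2rwk\le\rho(k)$. Since $\mathbf x_t^{(1)}\le2r(t-1)+r<2rt$, the violation probability is $w$ in every period. ∎

**Remark 5 (Window Length).** For $\rho(k)=\Delta k^H$ with $H<1$, the recursion (14) gives an $N_0$ that is polynomial in $n$, $1/\epsilon$ and $1+\Delta/r$. The polynomial depends on $d$, $H$ and the norm.

A better bound holds for right-hand side uncertainty, where $\Xi=\mathbb R^d$ and $g(x,u)=\max_{i\in[q]}\{\ell_i(u)-b_i(x)\}$ with nonzero linear functionals $\ell_i$. Each point of an escaping sequence then exceeds all its predecessors in some $\ell_i$ by more than $r\|\ell_i\|_*$, where $\|\cdot\|_*$ is the dual norm. A ball of radius $2R$ contains at most $q(1+4R/r)$ such points. Hence (8) holds with $q(1+4R/r)$ in place of $(1+4R/r)^d$.

**Remark 6 (Keeping All Samples).** For $\alpha=0$, the bound in Lemma 1 does not depend on the number of samples. If (4) retains all past samples, then Lemma 2 holds for epochs of every length. Under the sufficient condition of Corollary 1 or of Theorem 6, the expected fraction of violations therefore tends to zero for every $r>0$. This scheme requires neither a window length nor knowledge of $\rho$.

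## V. Conclusion

A variation budget on all pairs of distributions restricts persistent violations much more than it restricts a violation in one prescribed period. For the convex robust SAA, the radius needed to control the long-run violation frequency is given by (2), up to constants. Arbitrarily small radii suffice below the growth rate $k^{1/d}$ in general, and below linear growth when the constraint is convex in the uncertainty. In the latter case we have determined the threshold but not the optimal radius for a given window. It also remains open whether the factor $d$ in Theorem 4(ii) can be removed for every norm.
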